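# Limits to the Exact Computation of Capacity and of Universal Objects Over Weighted Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over a co-tree the universal predictor is given by an explicit formula. Many other problems of information theory become explicit once a single equation, for a water level, has been solved. We define the *depth* of a formula as the number of scalar equations that are solved inside one another. Formulas may use algebraic operations, exp, ln, quadratures and scalar first-order differential equations. It is shown that the capacity of a positive channel with $m$ linearly independent inputs, all of them used, and $k>m$ outputs has depth exactly $\min(m-1,k-m)$ as a function of the transition probabilities. For order models with weighted nodes, co-trees have depth $0$, whereas the tree with one root and $k-1$ leaves has depth $k/2-O(\sqrt k)$ on an open set of weights. This is asymptotically the largest value possible. Both lower bounds remain linear if arbitrary smooth functions of a bounded number of variables are admitted, also inside the equations.

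*Index terms*—Capacity, closed form, differential algebra, tree, universal predictor, water-filling.

### CONTENTS

I The Problem
II Motivation
III Formulas that do exist
IV Ideas on the way to a lower bound
V The depth of capacity
VI The depth of a tree
VII Conclusions and final comments
Appendix
References

## I. THE PROBLEM

Let $\Lambda$ be a finite ordered set whose nodes carry weights $\mu_a>0$. The *order model* consists of the distributions $P$ for which $a\le a'$ implies $P(a)/\mu_a\ge P(a')/\mu_{a'}$. Unit weights give the model of Petersen and Topsøe [1], and an integer weight represents a group of equiprobable letters. The model is the convex hull of the distributions $U_I=\mu(\cdot\,|I)$, with $I$ a non-empty hereditary (downward closed) set.

In a *co-tree* every node has at most one immediate successor. A *tree* has a least node, the root, and every other node has exactly one immediate predecessor. A *star* is a tree consisting of a root and leaves.

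For any model spanned by finitely many distributions $W_x$, the *minimax redundancy* is
$$R_{\min}=\min_Q\max_x D(W_x\|Q),$$
and the minimizer $P^*$ is the *universal predictor*. The number $R_{\min}$ is also the capacity of the channel with rows $W_x$. We use the standard criterion [2, Sec. 4.5] in the following form.

*Proposition 1.1 (Kuhn–Tucker criterion):* Let $q=\sum_x w_xW_x$, with $w_x\ge0$, be a positive vector. Assume that $\sum_yW_{xy}\ln(W_{xy}/q_y)\le0$ for all $x$, with equality if $w_x>0$. Then $P^*=q/Z$ and $R_{\min}=\ln Z$, where $Z=\sum_yq_y$.

We ask for exact formulas for $R_{\min}$ in terms of the parameters $b\in\mathbb R^n$ of the model, which are weights or transition probabilities.

A formula will be described by a *program*. It works near a base point and keeps a list of *open unknowns* and a list of *entries*. The entries are germs of smooth real functions of $b$ and of the open unknowns. At the start no unknown is open, and the entries are the coordinates $b_i$ and the real constants. The program performs finitely many instructions of the following kinds.

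- *Evaluate.* Append a function $f$ which satisfies $df=\sum_iR_i(f,f_1,\dots,f_l)\,df_i$. Here the $f_i$ are entries and the $R_i$ are rational functions, regular at the base point.
- *Open.* Introduce a new unknown $t$, with a base value, and append it as an entry.
- *Close.* Let $t$ be the latest open unknown. Choose an entry $\Phi$ with $\Phi=0$ and $\partial\Phi/\partial t\ne0$ at the base point. Solve $\Phi=0$ for $t$ and substitute the solution in all entries.

The program *computes* a function if it ends with no open unknown and has that function as an entry. Its *depth* $j$ is the largest number of unknowns open at the same time. Its length is not restricted.

Evaluation covers arithmetic, simple roots of polynomials of any degree, exp, ln, quadratures, and functions such as erf and Lambert's $W$. It is a variant of Khovanskii's Pfaffian operation [3]. Thus closed formulas have depth $0$. Water-filling has depth at most $1$, and so has any succession of such steps. A non-singular system of $j$ equations can be solved at depth $j$.

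So as not to depend on any list of "standard functions", we also consider programs with a fourth instruction.

- *Call.* Append $g(u_1,\dots,u_d)$, where the $u_i$ are entries and $g$ is *any* $C^\infty$ function of $d$ variables.

The number $d$ is fixed, but $g$ may change from call to call. Calls are allowed while unknowns are open.

Table I summarizes the results. In its last row $r=m-1$ and $s=k-m$.

| Model | Least depth without calls | Necessary with calls |
|---|---|---|
| Co-tree, dense open set of weights | $0$ | |
| Any order on $k$ nodes, dense open set of weights | at most $(k-1)/2$ | |
| Star with $k$ nodes, a certain open set of weights | $k/2-O(\sqrt k)$ | $4j+d\ge k/2-O(\sqrt k)$ |
| Positive $m\times k$ channel of rank $m<k$, all inputs used | $\min(r,s)$ | $d\ge(\min(r,s)-2j)\max(r,s)$ |

*Table I. The depth of $R_{\min}$.*

The lower bounds hold near every point of the sets in question, so a division into cases does not help. They apply to $P^*$ too, since $R_{\min}=D(W_x\|P^*)$ whenever $w_x>0$.

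## II. MOTIVATION

Ryabko [4] found the universal predictor over a chain, and Petersen and Topsøe [1] found it over every co-tree. The latter authors regard trees as at least as interesting, but expect exact results in standard functions to be impossible there. For obstacles of this type they point to Galois theory and to work in preparation by Harremoës and Topsøe. We know of no published proof.

Galois theory can exclude radicals, and we give such an example in Proposition 6.1. But this leaves open a solution by one transcendental equation, or by one new special function, and either would be accepted as exact. Theorem 6.1 excludes both for weighted trees, as well as every combination of the two with bounded depth.

The same question arises for capacity. Muroga [5] gave a closed formula for the case $m=k$. Hayashi [6] gives an analytical algorithm for that case, and reduces the case $m<k$ to a convex minimization in $k-m$ variables. Theorem 5.1 shows that the better of this reduction and the definition of capacity, which has $m-1$ variables, is optimal. Other negative results concern Turing computability of optimal inputs [7] and non-analyticity of capacity [8]. They do not limit the use of implicit equations.

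Our basic tool is a lemma of Ax [9], in the form given by Rosenlicht [10]. Rosenlicht [11] used related arguments to show that certain transcendental equations have no Liouvillian solution. Ostrowski [12] excluded superpositions of one-variable functions for a function satisfying no algebraic differential equation. Both results concern depth $0$. Our count of open unknowns is related to the predimension used for exponential fields, cf. [13].

## III. FORMULAS THAT DO EXIST

Let $W$ be a stochastic $m\times k$ matrix of rank $m$ with no zero column. Put
$$h_x=\sum_yW_{xy}\ln W_{xy},\qquad r=m-1,\qquad s=k-m.$$
The equalities in Proposition 1.1 read
$$q\in\text{row space of }W,\qquad W\ell=h,\qquad \ell_y=\ln q_y. \tag{1}$$
Here $-\ell$ is the relativized universal code of [1].

*Proposition 3.1:* The system (1) has a unique solution. It is analytic in $(W,h)$ and can be computed without calls at depth $\min(r,s)$. [Proof in appendix]

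*Corollary 3.1:* For any order on $k$ nodes, $R_{\min}$ can be computed without calls at depth at most $(k-1)/2$ near every point of a dense open set of weights. For a co-tree, depth $0$ suffices. [Proof in appendix]

## IV. IDEAS ON THE WAY TO A LOWER BOUND

Let $W=W(b)$ be as in Section III for all $b$ in a connected open set $U\subseteq\mathbb R^n$. We assume that each entry is either identically zero or a product of integer powers of polynomials $\pi_1,\pi_2,\dots$ which are positive on $U$. Define $q$, $\ell$ and $Z$ by (1) throughout $U$, whether or not the inequalities of Proposition 1.1 hold. With $D=\operatorname{diag}(q)$, put
$$\Pi=D^{-1}W^{\mathsf T}\bigl(WD^{-1}W^{\mathsf T}\bigr)^{-1}W. \tag{2}$$
On row vectors, $c\mapsto c\Pi$ is the orthogonal projection onto the row space of $W$ for the Fisher product $\sum_yc_yc'_y/q_y$.

Let $E$ be either $\mathbb C^k$ or the hyperplane $\sum_yc_y=0$. Both are invariant under $\Pi$. Denote the range and the kernel of $\Pi$ on $E$ by $X(b)$ and $Y(b)$. The *leak* of a fixed subspace $S\subseteq E$ is
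$$\rho(S)=\max_{b\in U}\bigl(\dim(S+S\Pi(b))-\dim S\bigr).$$
Since $S+S\Pi=S\Pi\oplus S(1-\Pi)$, we have
$$\rho(S)=\dim S-\min_b\dim\bigl(S\cap X(b)\bigr)-\min_b\dim\bigl(S\cap Y(b)\bigr). \tag{3}$$
The two minima are attained simultaneously, because each is attained off a proper analytic subset of $U$. For coordinate subspaces, the expression in (3) is the trellis state dimension of a linear code, cf. [14].

The idea is to record, at each stage of a program, the space of those $c$ for which the relation between $c\cdot\ell$ and $\prod_yq_y^{c_y}$ has been accounted for. This space grows in small steps, and each dimension of its leak requires an open unknown. A call may cause a large step, but only if $\Pi$ varies little in most directions.

*Theorem 4.1 (the chain of a program):* Assume that a program of depth $j$ computes $\ln Z$ near some point of $U$. Then there are subspaces $E_0\subseteq\dots\subseteq E_N$ of $E$, independent of $b$, with these properties.

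(i) $\rho(E_0)=0$, and for $c\in E_0$ the function $c\cdot\ell$ is a linear combination, with constant coefficients, of $1$ and the $\ln\pi_i$.

(ii) $E_N\supseteq E\cap\operatorname{span}\{q(b):b\in U\}$.

(iii) $\rho(E_i)\le j$ for all $i$.

(iv) If $\dim E_{i+1}>\dim E_i+1$, the step comes from a call. In that case there is, at every $b\in U$, a subspace of $\mathbb C^n$ of codimension at most $d$ such that every derivative $\partial$ in one of its directions satisfies
$$\operatorname{rank}\,(\partial\Pi)|_E\le\dim E_i+\operatorname{codim}_EE_{i+1}+2j. \tag{4}$$

[Proof in appendix]

## V. THE DEPTH OF CAPACITY

*Theorem 5.1:* Let $2\le m<k$. The positive stochastic $m\times k$ matrices of rank $m$ whose optimal input distribution uses all $m$ letters form a non-empty open set. Near each of its points the following holds.

(a) The least depth of a program without calls which computes the capacity is $\min(r,s)$.

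(b) If a program of depth $j$ with calls in $d$ variables computes the capacity, then
$$d\ge\bigl(\min(r,s)-2j\bigr)\max(r,s).$$

[Proof in appendix]

Thus channels with two inputs and three outputs have no closed formula, and channels with three inputs and five outputs have no solution of water-filling type. By (b), the supply of *all* smooth functions of fewer than $\max(r,s)$ variables can at best halve the depth.

## VI. THE DEPTH OF A TREE

A star has only $k$ parameters. Nevertheless, by tuning subset sums of the weights one can make a nearly generic family of hereditary sets active.

Let $o$ be the root. Let $m=3\sigma+1$ be the largest integer of this form with $2m<k$, and put $\Delta=\lceil4\sqrt k\rceil$.

*Lemma 6.1:* For large $k$ there are distinct vectors $v_a\in\{0,1\}^m$, one for each node, with these properties.

(a) $v_o=(1,\dots,1)$. The leaf vectors have $\sigma$ ones each, and they span $\mathbb R^m$.

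(b) For every set $B$ of nodes, the rank of $(v_a)_{a\in B}$ satisfies $\operatorname{rk}B\ge\min(|B|,m)-\Delta$.

(c) For suitable positive leaf weights, the sets of leaves of total weight $1$ are precisely the $m$ sets $B_x=\{a\ne o:v_a(x)=1\}$.

[Proof in appendix]

*Theorem 6.1:* There is an absolute constant $C$ such that the star with $k$ nodes has a non-empty open set of weights with the following property. A program of depth $j$ which computes $R_{\min}$ near a point of this set satisfies
$$j\ge k/2-C\sqrt k$$
if it has no calls, and
$$4j+d\ge k/2-C\sqrt k$$
if it has calls in $d$ variables. [Proof in appendix]

A star turned upside down is a co-tree. By Corollary 3.1, this reversal takes the depth from asymptotically the largest possible value to $0$.

With unit weights there are no parameters, and the question becomes arithmetic. Over a co-tree, $e^{R_{\min}}$ is then a sum of radicals [1, (15)]. This fails for trees.

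*Proposition 6.1:* Consider the tree with unit weights whose root has 22 immediate successors, of which 18 are leaves and 4 carry four leaves each. Then
$$e^{R_{\min}}=3z^3+z^{-1},\qquad\text{where } z(z^4-1)^2=3,\quad z\approx1.2626.$$
This number has Galois group $S_9$ and cannot be expressed by radicals. [Proof in appendix]

## VII. CONCLUSIONS AND FINAL COMMENTS

Without calls, the depth has been determined exactly for the channels of Theorem 5.1, and asymptotically for the worst open sets of weights over a star. With calls in a bounded number of variables, the bounds are tight up to asymptotic factors of $2$ and $4$, respectively. We do not know whether these factors can be removed.

The results concern exact formulas. They place no limit on iterative approximation, for instance by the Arimoto–Blahut algorithm.

## APPENDIX

*Proof of Proposition 3.1:* The system (1) is the Lagrange condition for minimizing $\sum_ye^{\ell_y}$ on the affine space $W\ell=h$, which has dimension $s$. The sublevel sets are compact, since $W\ge0$ has no zero column, and the Hessian is positive definite. This gives existence, uniqueness, analyticity and a non-singular system in $s$ unknowns.

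Alternatively, solve the $r$ equations $D(W_x\|Q)=D(W_1\|Q)$ for $Q$ in the affine hull of the rows. Up to sign, the Jacobian is the Gram matrix of the vectors $W_x-W_1$ in the Fisher product at $Q$, so it is non-singular. Then $\ln Z=D(W_1\|Q)$ and $q=ZQ$. ∎

*Proof of Corollary 3.1:* By Carathéodory's theorem, $P^*$ is a positive combination of linearly independent $U_I$ which attain $R_{\min}$. So $R_{\min}$ equals $\ln Z$ for one of finitely many systems (1). The sets of weights on which these equalities hold are closed, so the union of their interiors is dense. Now use $r+s=k-1$.

Over a co-tree only the sections $a^\downarrow=\{a':a'\le a\}$ are needed. Call $a$ active if its section is used. For such a node, let $T$ be the set of maximal active nodes strictly below it, and put $S=a^\downarrow\setminus\bigcup_{t\in T}t^\downarrow$. The density $p=q/\mu$ is constant on $S$. With $f(x)=x\ln x$,
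$$-\mu(S)\ln p_a=f(\mu(a^\downarrow))-\sum_{t\in T}f(\mu(t^\downarrow)).$$
This is the weighted form of [1, (15)], and it has depth $0$. ∎

*Proof of Theorem 4.1:*

*1) Tools.* Let $b_0$ be the base point. Let $M$ be the algebraic closure of the fraction field of $\mathbb C[[b-b_0]]$. The derivations $\partial_i=\partial/\partial b_i$ extend to $M$, and their common constants are $\mathbb C$. Functions of $b$ are replaced by their Taylor series. A polynomial identity among the series of analytic functions then holds on all of $U$.

Let $\Omega=\Omega_{M/\mathbb C}$ be the space of Kähler differentials. For a subfield $K\supseteq\mathbb C$, let $\langle dK\rangle$ be the span of the $dz$ with $z\in K$. Call a form *vertical* if it vanishes on $\partial_1,\dots,\partial_n$. A derivation $\partial\in\sum_iM\partial_i$ acts on $\Omega$ by
$$\mathcal L_\partial(f\,dg)=\partial f\,dg+f\,d\partial g.$$
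We need two facts.

(A) Let $\mathbb C\subseteq K\subseteq M'$ be fields, and let $\gamma_i\in\mathbb C$, $y_i\in M'\setminus\{0\}$, $z\in M'$. If $\sum\gamma_i\,dy_i/y_i-dz\in\langle dK\rangle$, then both $\sum\gamma_i\,dy_i/y_i$ and $dz$ lie in $\langle dK\rangle$.

Indeed, [10, Prop. 4] states that if the $\gamma_i$ are linearly independent over $\mathbb Q$, such a relation makes all $y_i$ and $z$ algebraic over $K$. The general case follows on writing the $\gamma_i$ as integer combinations of independent numbers.

(B) Let a family of derivations of $M$ have constant field $C'$, and let $H$ be a vector space over $C'$. Then every subspace of $M\otimes_{C'}H$ which is stable under the family is spanned by elements of $H$.

Indeed, with respect to a basis of $H$, the subspace is spanned by its vectors of minimal support. Such a vector, scaled to have a coordinate $1$, is annihilated by the derivations.

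*2) The forms of a program.* Let the program begin by evaluating the $\ln\pi_i$, and call the resulting stage $0$. Let it end by evaluating $Z$. With each call, append also all partial derivatives $g_\alpha(u)$.

At a given stage, let $x=(b,t)$ list the parameters and the open unknowns. Let $\mathcal R$ be the ring generated by the entries, with all elements inverted that do not vanish at the base point. Each instruction preserves the property that $\mathcal R$ is closed under the derivatives $f\mapsto f_l=\partial f/\partial x_l$.

For $f\in\mathcal R$, let $\bar f\in M$ be the result of all later substitutions. Let $K$ be the field generated over $\mathbb C$ by the $\bar f$. Put
$$\eta_f=d\bar f-\sum_l\bar f_l\,d\bar x_l,\qquad V=\operatorname{span}_M\{\eta_f:f\in\mathcal R\}\subseteq\langle dK\rangle.$$
By the chain rule, $\eta_f$ is vertical and $\mathcal L_\partial\eta_f=\sum_l(\partial\bar x_l)\,\eta_{f_l}$. Hence $V$ is stable under every $\mathcal L_\partial$.

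The space $\langle dK\rangle$ is spanned by $V$ and the $d\bar x_l$. Therefore
$$\text{every vertical form in }\langle dK\rangle\text{ lies in }V+T, \tag{5}$$
where $T$ is spanned by the forms $d\bar t-\sum_i\partial_i\bar t\,db_i$ of the open unknowns. We have $\dim T\le j$, and $T=0$ at the first and the last stage.

The map $f\mapsto\eta_f$ is a derivation, so the instructions act on $V$ as follows.

- An evaluation adds one spanning form.
- An opening changes nothing.
- A closing, with solution $t=\tau$, changes nothing either. Put $\eta'=d\bar t-\sum_l\bar\tau_l\,d\bar x_l$, summed over the remaining variables. The new forms are $\eta_f+\bar f_t\eta'$, and $f=t$ gives $\eta'$. The old span contains $\eta'$ as well, since $\eta_\Phi=-\bar\Phi_t\eta'$ and $\bar\Phi_t\ne0$.
- A call adds the vertical forms $\zeta_\alpha=d\bar g_\alpha-\sum_l\bar g_{\alpha+e_l}\,d\bar u_l$.

*3) The chain.* Put $\theta_y=dq_y/q_y$ and $\omega_y=\theta_y-d\ell_y$. The $\omega_y$ are vertical, and $\mathcal L_\partial\omega_y=0$.

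The entries of $W$ and $h$ lie in $K$. Differentiating (1) modulo $\langle dK\rangle$, with $q=wW$, gives $\theta\equiv D^{-1}W^{\mathsf T}dw^{\mathsf T}$ and $W\,d\ell\equiv0$. By (2),
$$\theta\equiv\Pi\omega\pmod{\langle dK\rangle}. \tag{6}$$

At stage $i$, let $E_i=\{c\in E:c\cdot\omega\in V\}$. By (B), the set of $c\in M\otimes E$ with $c\cdot\omega\in V$ is $M\otimes E_i$. So the $E_i$ increase, and except at calls they increase by at most one dimension.

If $c\in E_i$, then $c\cdot\theta\in\langle dK\rangle$ by (A). By (6) and (5), $(c\Pi)\cdot\omega\in V+T$. Hence $\rho(E_i)\le\dim T$. This proves (iii) and $\rho(E_0)=0$.

At stage $0$, $V$ is spanned by the forms $d\pi_i/\pi_i-d\ln\pi_i$, which every $\mathcal L_\partial$ annihilates. For $c\in E_0$, (B) shows that $c\cdot\omega$ is a combination of these forms with coefficients $\gamma_i\in\mathbb C$. By (A) with $K=\mathbb C$, the function $c\cdot\ell-\sum\gamma_i\ln\pi_i$ is constant. This proves (i).

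At the last stage $Z\in K$, and $dZ=q\cdot\theta\equiv(q\Pi)\cdot\omega=q\cdot\omega$. So $q\cdot\omega\in V$ by (5). By (B), $q$ is an $M$-combination of vectors $c\in\mathbb C^k$ with $c\cdot\omega\in V$. The complex span of these vectors then contains every $q(b)$. This proves (ii).

*4) Calls.* Let the step from $E_i$ to $E_{i+1}$ be a call, and let $K,V,T$ refer to the stage before it. Let $\mathcal D$ be the space of $\partial\in\sum_lM\partial_l$ which annihilate $\bar u_1,\dots,\bar u_d$. It has codimension at most $d$. Its constant field $C'$ is algebraically closed and contains the $\bar u_l$ and the $\bar g_\alpha$.

Put $\Omega'=\Omega_{C'/\mathbb C}\subseteq\Omega$, and let $H$ be the space of vertical forms in $\Omega'$. Then $\zeta_\alpha\in H$, and
$$\Omega'=H+\sum_lC'\,d\bar u_l. \tag{7}$$
To see this, keep a maximal set of $\bar u_l$ with independent gradients, and choose dual derivations $\xi_l$ in the span of $\partial_1,\dots,\partial_n$. Since $[\mathcal D,\xi_l]\subseteq\mathcal D$, we have $\xi_lC'\subseteq C'$. For $z\in C'$, the form $dz-\sum_l(\xi_lz)\,d\bar u_l$ therefore lies in $H$.

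The space
$$\mathcal N=\{(c,\zeta)\in(M\otimes E)\times(M\otimes_{C'}H):c\cdot\omega-\zeta\in V\}$$
is stable under $\mathcal D$. By (B) it is defined over $C'$. In particular, every $c\in E_{i+1}$ satisfies $c\cdot\omega\in V+H$.

Now take two independent copies of $M$ over $C'$. That is, let $\hat M$ be the fraction field of the domain $M\otimes_{C'}M$, and mark the second copy by a tilde. All spans are now taken over $\hat M$. Extending a transcendence basis of $C'$ to one of $M$ shows that the spans of $\Omega$ and $\tilde\Omega$ intersect in the span of $\Omega'$.

Let $c\in E_{i+1}$. The $H$-parts of $c\cdot\omega$ and $c\cdot\tilde\omega$ cancel, so $c\cdot(\omega-\tilde\omega)\in V+\tilde V$. Apply (A) to the compositum $K\tilde K$, and then use (6). This gives
$$(c\Pi)\cdot\omega-(c\tilde\Pi)\cdot\tilde\omega\in\langle dK\rangle+\langle d\tilde K\rangle.$$
Hence there are $\kappa\in\langle dK\rangle$, $\kappa'\in\langle d\tilde K\rangle$ and $\zeta$ in the span of $\Omega'$ such that
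$$(c\Pi)\cdot\omega-\kappa=\zeta=(c\tilde\Pi)\cdot\tilde\omega-\kappa'.$$
The $\bar u_l$ lie in both $K$ and $\tilde K$, so by (7) we may take $\zeta$ in the span of $H$. Then $\kappa$ and $\kappa'$ are vertical in their respective copies. By (5), $\kappa\in V+T$ and $\kappa'\in\tilde V+\tilde T$.

Make these choices on a basis of $E_{i+1}$ and extend them linearly over $\hat M$. On a subspace of codimension at most $2j$ we have $\kappa\in V$ and $\kappa'\in\tilde V$. There $(c\Pi,\zeta)\in\mathcal N$ and $(c\tilde\Pi,\zeta)\in\tilde{\mathcal N}$. These two spaces coincide, because $\mathcal N$ is defined over $C'$. Subtracting, we obtain $c(\Pi-\tilde\Pi)\in\hat M\otimes E_i$. So the rank of $\Pi-\tilde\Pi$ on $E$ is at most the right-hand side of (4).

For $\partial\in\mathcal D$, the rule $z\otimes z'\mapsto z\sum_l\varepsilon^l\partial^lz'/l!$ defines a homomorphism $M\otimes_{C'}M\to M[[\varepsilon]]$. It sends $\tilde\Pi-\Pi$ to $\varepsilon\,\partial\Pi+O(\varepsilon^2)$. Applying it to the minors gives (4) for all $\partial\in\mathcal D$.

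Finally, Grassmannians are complete varieties. So the existence of a subspace of codimension at most $d$ satisfying (4) is expressed by polynomial equations in the entries of $\partial_1\Pi,\dots,\partial_n\Pi$. These equations hold in $M$, hence at every $b\in U$. ∎

*Proof of Theorem 5.1:* Let $U$ consist of all positive stochastic matrices of rank $m$. It is connected, since the matrices of lower rank have codimension $k-m+1\ge2$. All inputs are used precisely where $q=wW$ with $w>0$. This is an open condition, and there the capacity is $\ln Z$. The upper bound is Proposition 3.1.

Let $E$ be the hyperplane $\sum_yc_y=0$, of dimension $r+s$. Every pair consisting of a positive distribution $Q$ and a real $r$-dimensional subspace $X\subseteq E$ occurs as $(q/Z,X(b))$. Indeed, choose $m$ vectors $z_x$ which span $X$ and sum to zero. Take the rows $Q+\varepsilon_xz_x$, with $\varepsilon_x>0$ chosen so that all rows have the same small divergence from $Q$. This channel uses all its inputs.

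The kernel $Y$ is the Fisher complement of $X$ in $E$, so it ranges over all real $s$-dimensional subspaces. Real subspaces are Zariski dense in the complex Grassmannian. For $\dim S=e$, (3) therefore gives
$$\rho(S)=e-(e-s)_+-(e-r)_+=\min(e,r,s,r+s-e). \tag{8}$$

Suppose that a program of depth $j<\min(r,s)$ computes the capacity. Apply Theorem 4.1, with the $W_{xy}$ as the $\pi_i$. By (ii), $E_N=E$. By (i) and (8), $E_0$ is $0$ or $E$.

Assume that $E_0=E$, and let $\gamma_y$ be the constant coefficient of $\ln W_{11}$ in $\ell_y-\ell_1$. We have
$$\sum_y(W_{1y}-W_{2y})(\ell_y-\ell_1)=h_1-h_2.$$
By monodromy, $1$ and the $\ln W_{xy}$ are linearly independent over the rational functions. Comparing coefficients gives the polynomial identity $\sum_y(W_{1y}-W_{2y})\gamma_y=W_{11}$, which fails for $W_1=W_2$. Thus $E_0=0$.

By (iii) and (8), every $E_i$ has dimension or codimension at most $j$. Some step passes from the first kind to the second, and it adds at least $r+s-2j\ge2$ dimensions. It must be a call, which proves (a).

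For (b) we may assume $j<\min(r,s)$. At the step just found, (4) gives $\operatorname{rank}(\partial\Pi)|_E\le4j$ on a space of directions of codimension at most $d$. By Sard's theorem we may choose $b$ so that $W\mapsto(Q,X)$ is a submersion at $b$.

The tangent directions with $Q$ fixed are the linear maps $A:X\to Y$. For these, $\partial\Pi$ is the sum of $A$ and its Fisher transpose, and it has rank $2\operatorname{rank}A$. We obtain a linear space of $r\times s$ matrices of dimension at least $rs-d$, all of rank at most $2j$. By Flanders' theorem [15], such a space has dimension at most $2j\max(r,s)$. This is (b). ∎

*Proof of Lemma 6.1:* We follow the method of Odlyzko [16]. Give $m$ of the leaves the indicators of the cyclic intervals of length $\sigma$ in $\mathbb Z/m$. These form a basis, since $\gcd(\sigma,m)=1$. Give the other leaves, at least $m$ in number, independent uniformly random $\sigma$-sets. Then (a) holds, and the vectors are distinct with probability tending to one.

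*Property (b).* A random $\sigma$-set is a vector of independent Bernoulli$(\sigma/m)$ bits, conditioned on an event of probability at least $1/(m+1)$. In a subspace of codimension at least $\Delta$, some $\Delta$ coordinates are determined by the others. So the set lies in a given such subspace with probability at most $(m+1)(3/4)^\Delta$.

If $B$ violates (b), extend the intervals in $B$ to a basis chosen from $B$. At least $\Delta$ further random vectors then lie in the span of that basis, which has codimension at least $\Delta$. The probability that this happens for some $B$ is at most
$$4^k\bigl((m+1)(3/4)^\Delta\bigr)^\Delta\to0.$$

*Property (c).* Call $\lambda\in\mathbb R^m$ a *candidate* if $\sum_x\lambda_x=1$, if $\lambda\cdot v\in\{0,1\}$ for all intervals $v$, and if $\lambda$ is not a standard basis vector. A subspace of dimension $e$ contains at most $2^e$ candidates. We show that, with probability tending to one, every candidate has $\lambda\cdot v_a\notin\{0,1\}$ for some leaf $a$.

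Let $n(\lambda)$ be the number of coordinates which differ from a most frequent value. If $n(\lambda)\le1$, write $\lambda=\alpha\mathbf 1+\beta e_x$. Then $\sigma\alpha$ and $\sigma\alpha+\beta$ lie in $\{0,1\}$, and $m\alpha+\beta=1$. This forces $\lambda=e_x$. So candidates have $n(\lambda)\ge2$.

Generate a random $\sigma$-set $v$ by choosing $\sigma$ random disjoint pairs, and then one point from each pair. Call a pair *unequal* if $\lambda$ takes two different values on it.

- Suppose $n(\lambda)<2000$. There are polynomially many such candidates. For large $m$, two unequal pairs occur with probability at least $1/3$. Their four choices give at least three values of $\lambda\cdot v$. Hence $\Pr(\lambda\cdot v\in\{0,1\})\le11/12$.
- Suppose $n(\lambda)\ge2000$. Some union $G$ of level sets of $\lambda$ has $2000\le|G|\le m/2$. Reveal in turn the partners, if any, of 1000 as yet unrevealed points of $G$. For large $m$, each is paired outside $G$ with conditional probability at least $1/4$. By comparison with a binomial variable and Chebyshev's inequality, there are 100 unequal pairs with probability at least $0.99$. A random signed sum of 100 non-zero numbers takes any given value with probability at most $\binom{100}{50}2^{-100}<0.08$, by [17]. Hence $\Pr(\lambda\cdot v\in\{0,1\})<1/4$.

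The union bound $m^{O(1)}(11/12)^m+2^m4^{-m}\to0$ proves the claim.

The affine space of leaf weights with $\mu(B_x)=1$ for all $x$ contains positive points: give the random leaves small weights and solve for the intervals. If $\mu(B)=1$ on the whole of this space, then $1_B=\sum_x\lambda_x1_{B_x}$ with $\sum_x\lambda_x=1$. By the claim, $B$ is one of the $B_x$. So a generic positive point of the space satisfies (c). ∎

*Proof of Theorem 6.1:* We may assume that $k$ is large. Put $I_x=B_x\cup\{o\}$ and $N_x=\mu(I_x)$, and let $W$ have the rows $U_{I_x}$. Let $U$ be the set of all positive weights and let $E=\mathbb C^k$. The $\pi_i$ are the $\mu_a$ and the $N_x$.

Write $\circ$ for the coordinatewise product, and let $L$ be the space of vectors $(z\cdot v_a)_a$. With $q=\mu\circ p$, the system (1) becomes
$$p_a=z\cdot v_a,\qquad G_x:=\sum_{a\in I_x}\mu_a\ln(p_aN_x)=0.$$
The Jacobian $\partial G/\partial z=\sum_a\mu_av_av_a^{\mathsf T}/p_a$ is non-singular, and
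$$\partial G_x/\partial\mu_a=v_a(x)\bigl(\ln(p_aN_x)+1\bigr). \tag{9}$$

*1) An open set on which $R_{\min}=\ln Z$.* Take the leaf weights of Lemma 6.1(c), and give the root weight $\nu$. All $N_x$ then equal $N_*=1+\nu$. The solution $z$ is a positive constant vector. So $p$ has one value $p_*$ on all leaves, $p_o=(m/\sigma)p_*$, and
$$\ln(p_*N_*)+1=1-\frac{\nu}{1+\nu}\ln\frac m\sigma. \tag{10}$$
Since $m/\sigma>3$, the right-hand side vanishes for exactly one $\nu>0$. Call the resulting weight vector $\mu^0$.

At $\mu^0$, a non-empty hereditary set $I$ of weight $y$ satisfies
$$\sum_{a\in I}\mu_a\ln(p_ay)=y\ln(y/N_*)-y+N_*\ge0.$$
Equality holds only if $y=N_*$, that is, only for the sets $I_x$. The strict inequalities and $z>0$ persist near $\mu^0$. By Proposition 1.1, $R_{\min}=\ln Z$ in a neighbourhood of $\mu^0$. This is our open set.

Two further facts follow from (9) and (10).

(F1) For the other values of $\nu$, the map $\mu\mapsto p\in L$ is a submersion. Its image is therefore Zariski dense in $L$.

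(F2) At $\mu^0$ we have $\partial p/\partial\mu_a=0$ for every leaf $a$.

*2) Leaks.* Here $X=\mu\circ L$ and $Y=\{c:\sum_ac_av_a/p_a=0\}$. Let $\dim S=e$, and choose a set $B$ of $e$ coordinates onto which $S$ projects isomorphically.

Take $\mu=\varepsilon$ on $B$ and $\mu=1$ elsewhere. Then $\mu^{-1}\circ S\to\mathbb C^B$ as $\varepsilon\to0$. By semicontinuity,
$$\min\dim(S\cap X)\le\dim(\mathbb C^B\cap L)=m-\operatorname{rk}B^c\le(m-k+e)_++\Delta.$$

Next we show that, for generic $p\in L$, the map $c\mapsto\sum_ac_av_a/p_a$ has rank at least $\min(e,m)-2\Delta-1$ on $S$. We may assume that this number is positive. Choose an independent set $B'\subseteq B$ of size $\min(e,m)-\Delta-1$, and let $F$ be the set of nodes whose vectors lie in its span. By Lemma 6.1(b), $|F|\le|B'|+\Delta$.

Take $p=p'+\varepsilon p''$ in $L$, where $p'$ vanishes exactly on $F$ and $p''$ vanishes nowhere. Multiplied by $\varepsilon$, the map tends to $c\mapsto\sum_{a\in F}c_av_a/p''_a$. The projection of $S$ to $\mathbb C^F$ has rank at least $|B'|$, and the limit map has a kernel of dimension at most $\Delta$ on $\mathbb C^F$. This gives the asserted rank.

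By (F1), this rank is attained for some $\mu$. Now (3) and $k>2m$ yield
$$\rho(S)\ge\min(e,m,k-e)-3\Delta-1. \tag{11}$$

*3) The ends of the chain.* Apply Theorem 4.1 to the given program. By (F2), the derivatives $\partial q/\partial\mu_a$ at $\mu^0$, for the leaves $a$, are linearly independent. So $\dim E_N\ge k-1$.

Every $c\in E_0$ occurs in an identity with constant coefficients
$$\sum_ac_a\ln p_a=\sum_x\gamma_x\ln N_x+\sum_a\gamma'_a\ln\mu_a+\text{const}.$$
Suppose that the $m+1$ coefficients $\gamma_x$ and $\gamma'_o$ vanish. By (F2), all $\gamma'_a$ vanish. By (F1), $\sum_ac_a\ln(z\cdot v_a)$ is then constant on an open set of vectors $z$. The $v_a$ are pairwise non-proportional, so $c=0$. Hence $\dim E_0\le m+1$.

*4) Conclusion.* Put $j'=j+3\Delta+1$. If $j'\ge m$, both assertions hold, since $m\ge k/2-3$.

Otherwise, by (11), every $E_i$ has dimension or codimension at most $j'$. By part 3, $E_0$ is of the first kind and $E_N$ is of the second. Some step passes from the first kind to the second, and it adds at least $k-2j'>1$ dimensions. This step is a call, which proves the first assertion.

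By (4), $\operatorname{rank}\partial\Pi\le2j'+2j$ on a space of directions of codimension at most $d$. For fixed $f\in L$, differentiating $(\mu\circ f)\Pi=\mu\circ f$ gives
$$(\mu\circ f)\,\partial\Pi=(\partial\mu\circ f)(1-\Pi).$$
So, with $\delta=\partial\mu/\mu$, the rank of $\partial\Pi$ is at least that of the map $L\to\mathbb C^k/L$, $f\mapsto\delta\circ f$.

For $\delta=1_B$ with $|B|=m$, the kernel of this map is $(L\cap\mathbb C^B)\oplus(L\cap\mathbb C^{B^c})$, of dimension at most $2\Delta$. Every subspace of codimension at most $d$ contains a vector $\delta$ which differs from $1_B$ in at most $d$ coordinates. Therefore $m-2\Delta-d\le2j'+2j$, that is,
$$4j+d\ge m-8\Delta-2.\qquad∎$$

*Proof of Proposition 6.1:* Let $A$, $B$ and $C$ denote the types of the 18 lower leaves, the 4 inner nodes and the 16 upper leaves. Spread the coefficient $z^3-1/z$ evenly over the indicators of the hereditary sets of type $oAA$, and the coefficient $1/z$ evenly over those of type $oBCC$. The sum $q$ has
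$$q_o=z^3\approx2.013,\quad q_A=\frac{z^3-1/z}{9}\approx0.1356,\quad q_B=\frac1{4z}\approx0.198,\quad q_C=\frac1{8z}\approx0.099.$$

Proposition 1.1 requires $\prod_{a\in I}q_a\ge|I|^{-|I|}$, with equality for the two types used. The equality $q_oq_A^2=1/27$ is the equation for $z$, and $q_oq_Bq_C^2=1/256$ holds identically. These are the smallest products for sizes 3 and 4. Sizes 1 and 2 are immediate. Larger sizes follow by induction, since every $q_a$ exceeds $4^4/5^5$. Hence $Z=3z^3+1/z$.

The polynomial $F=z(z^4-1)^2-3$ reduces modulo 2 to $z^9+z+1$, which is irreducible. Its derivative is $(z^4-1)(9z^4-1)$. Modulo a prime $\ge5$, the only possible repeated root is $243/64$, and it is at most double. So all non-trivial inertia groups away from 3 are generated by transpositions. One occurs, because 131 divides the discriminant $\pm81(3^{22}-2^{24})$ exactly once. Modulo 3 the roots coincide at most in pairs, so the inertia groups at 3 are 2-groups.

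A transposition cannot permute blocks of size three. A cubic subfield of $\mathbb Q(z)$ would therefore be unramified away from 3 and have ramification index at most 2 at 3. Its discriminant would have absolute value at most 3, contrary to Minkowski's bound.

The Galois group is thus primitive and contains a transposition, so it is $S_9$. Since $z$ has degree 9, $Z$ is irrational, and by primitivity $Z$ generates $\mathbb Q(z)$. ∎
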